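# A Window of Gain Schedules in Which PSO-CREV Can Stay Split Between Equally Good Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle swarm optimization with controllable random exploration velocity (PSO-CREV) multiplies the velocity by a gain that decreases to zero. This paper asks whether convergence of the global best forces the other particles to follow it when there are several global minimizers. We consider a fully connected swarm with exact memories, a centered uniform exploration velocity, and a regularly decreasing gain. The fitness function is coercive and has finitely many nondegenerate global minimizers, no two sharing a coordinate. For each pair of minimizers we find a critical gain of order $\sqrt{\ln n}\,e^{-c\sqrt{\ln n}}$, with its sharp leading constant. Below it, there is probability zero that a personal best converges to one minimizer while the global best converges to the other. Above it, provided the box spanned by the pair contains no third minimizer, such a permanent split is possible if and only if an explicit series converges. The series can converge only when the cognitive coefficient exceeds the social one. In that case fast gains and very slow gains both exclude splitting, while intermediate gains allow it.**

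***Index Terms*—Cooling schedule, niching, particle swarm optimization with controllable random exploration velocity (PSO-CREV), phase transition, small deviations.**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a fitness function $F$ on $\mathbb R^D$ with $M$ moving particles. Particle $i$ has a position $X_i$ and a velocity $v_i$. It is attracted to its personal best $P_i^r$, the best point it has visited, and to the global best $P^g$, the best of the personal bests.

Chen and Li [2] introduced the variant PSO-CREV. With products taken coordinatewise, its updating principle is

$$
\begin{aligned}
v_i(n+1)&=\varepsilon(n)\big[v_i(n)+\phi_i(n)(T_i(n)-X_i(n))+\xi_i(n)\big],\\
X_i(n+1)&=\alpha X_i(n)+(1-\alpha)T_i(n)+v_i(n+1),
\end{aligned}\tag{1}
$$

where

$$
\phi_i=c_1r_{1i}+c_2r_{2i},\qquad W_i=\frac{c_2r_{2i}}{\phi_i},\qquad T_i=(1-W_i)P_i^r+W_iP^g .
$$

Here $0<\alpha<1$, and $c_1,c_2>0$ are the cognitive and social coefficients. The vectors $r_{1i},r_{2i}$ are uniform on $[0,1]^D$. We take the exploration velocity $\xi_i$ to be uniform on $[-\sigma,\sigma]^D$, with $\sigma>0$.

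Theorem 1 of [2] states that the swarm converges to a global minimizer if the global best *and all personal bests* converge to it. A particle whose two attractors stay apart keeps swinging between them, as Chen and Li observed in finite runs. Is the hypothesis on the personal bests needed, or can a particle swing forever?

If the personal best lies in a strictly worse well, the particle eventually samples a better point near $P^g$. The question therefore concerns equally good minimizers. These occur whenever $F$ has a symmetry that moves a minimizer, or is the squared residual of a system with several solutions.

Under the assumptions of Section IV-A, the answer involves two thresholds. Let $a\ne b$ be global minimizers, and put

$$
\lambda=\ln\frac1\alpha,\qquad \kappa=\frac{c_1}{c_2},\qquad \Delta=\prod_{d=1}^D|b_d-a_d|^{1/D},\qquad \mu(n)=\sqrt{\frac{2\ln n}{D\lambda}} .
$$

The first threshold is the critical gain

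$$
\varepsilon_c(n)=\frac{2(1-\alpha)^2\Delta}{e\,\kappa\,\sigma\sqrt\alpha}\;\mu(n)\,\alpha^{\mu(n)}. \tag{2}
$$

If $\limsup\varepsilon/\varepsilon_c<1$, the event that $P_i^r\to a$ and $P^g\to b$ has probability zero. If $\liminf\varepsilon/\varepsilon_c>1$, and the box spanned by $a$ and $b$ contains no third minimizer, this event has positive probability for suitable initial data exactly when

$$
\sum_n\frac{w(n)}n<\infty,\qquad w(n)=\left(\frac{\varepsilon(n)}{\ln(1/\varepsilon(n))}\right)^{\gamma},\qquad \gamma=\frac{2D\ln\kappa}{\lambda}. \tag{3}
$$

The sum runs over sufficiently large $n$.

Section II reviews earlier work. Section III studies a reduced system that explains both thresholds. Section IV states and proves the theorem for the full algorithm and applies it to particular schedules. Section V concludes.

## II. Preliminary Studies

Earlier work bears on this question in three ways.

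The first line of work studies a particle whose attractors are fixed or obey prescribed assumptions [3], [4]. The closest paper is that of Bruned, Mas, and Wlodarczyk [5]. For classical PSO, they prove a central limit theorem in an oscillatory regime where the personal and neighborhood bests have different limits. They assume this regime and illustrate it numerically on Himmelblau's function. Andriciuc, Popescu, and Turturean [6] study the stationary law for two distinct fixed attractors. Neither work decides whether the memory updates can sustain distinct limits.

The second line lets the attractors move. Lehre and Witt [7] bound hitting times for a PSO with bounded additive noise, and Schmitt and Wanka [8] prove that a modified PSO finds local optima. Raß, Schmitt, and Wanka [9] argue, for their test functions, that all attractors share one limit because the particles visit the region between them. Yuan and Yin [10] use stochastic approximation under averaging assumptions on the attractors. The mean-field results [11], [12] concern regularized or memoryless models. Bianchi, Dragomir, and Yesbay [13] retain exact memories and identify a small-step limit. We know of no earlier criterion for a permanent split in a swarm with exact memories.

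The third line supplies tools. Lower tails of geometric random series have been studied extensively, with roots in de Bruijn's work [14]; see Lifshits [15] and Rozovsky [16]. Lemma 1 below is an estimate of this known type, proved by the standard exponential tilting argument. The last step of our proof uses the idea of Jeulin's lemma [17]. Criterion (3) is in the spirit of Hajek's series test for simulated annealing [18], although the mechanism is different.

## III. Swinging Particles in the Reduced System

### A. Motivation

This subsection is heuristic. Freeze the attractors at $a$ and $b$ and set $\varepsilon=0$. In equilibrium, coordinate $d$ of the particle is $a_d+(b_d-a_d)S_\infty$, where

$$
S_\infty=(1-\alpha)\sum_{k\ge0}\alpha^kW_k
$$

and the $W_k$ are independent copies of a coordinate of $W_i$. The particle fills the box spanned by its attractors, but it visits the corners very rarely.

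To correct a personal best that has moved past $a$ toward $b$, the particle must leave this box. It can do so only from within distance $O(\varepsilon)$ of the corner. The gain $\varepsilon_c$ is the one at which such visits have probability about $1/n$.

Above $\varepsilon_c$, the particle improves its personal best about once per doubling of time. Each improvement risks being made near $b$ instead of near $a$. The odds are of order $w(n)$, which leads to (3).

### B. Corner Probabilities of the Reduced System

We write $x\asymp y$ if $x/y$ lies between two positive constants. A coordinate $W$ of $W_i$ has density

$$
\frac{\kappa}{2(1-x)^2}\ \text{ on }\Big[0,\frac1{1+\kappa}\Big],\qquad \frac1{2\kappa x^2}\ \text{ on }\Big[\frac1{1+\kappa},1\Big]. \tag{4}
$$

Replacing $\kappa$ by $1/\kappa$ gives the law of $1-W$. Let $\Psi$ and $\Psi^*$ be the distribution functions of $S_\infty$ and $1-S_\infty$. Both are convex near zero, as one sees from (4) by conditioning on all terms but the first.

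*Lemma 1:* Let $u_s=(1-\alpha)\alpha^s$. As the real number $s$ tends to infinity, uniformly for $|x-s|\le\sqrt s$,

$$
\mathbf Ee^{-S_\infty/u_s}\asymp(\kappa/2)^s\alpha^{s(s+1)/2},\qquad 
\Psi(xu_s)\asymp s^{-1/2}e^x\,\mathbf Ee^{-S_\infty/u_s}.
$$

*Proof:* By (4), $\mathbf Ee^{-yW}$ equals $(\kappa/2y)e^{O(1/y)}$ for $y\ge1$, and $e^{O(y)}$ for $y\le1$. Multiplying over $y_k=\alpha^{k-s}$ gives the first estimate.

Tilt the probability measure by $e^{-S_\infty/u_s}$. For the second estimate we must show that

$$
\tilde{\mathbf E}\big[e^{S_\infty/u_s-x};\,S_\infty/u_s\le x\big]\asymp s^{-1/2}. \tag{5}
$$

Under the tilted measure the terms $y_kW_k$ are independent, and their means are $O(\min(1,y_k))$. Each is within total variation distance $O(1/y_k)$ of a standard exponential variable.

Hence the sum of the first $\lfloor s-\sqrt s\rfloor$ terms is within total variation distance $O(\alpha^{\sqrt s})$ of a gamma variable of that shape. The gamma density is $O(s^{-1/2})$ everywhere, and is $\asymp s^{-1/2}$ at distance $O(\sqrt s)$ from $s$. The remaining sum is independent of these terms and is $O(\sqrt s)$ with probability at least $1/2$. Conditioning on it gives (5). ∎

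We use two sets of consequences. First, solving $su_s=u$ gives $s\asymp\ln(1/u)$ and $\alpha^s\asymp u/\ln(1/u)$. Therefore, as $u\to0$,

$$
\begin{gathered}
-\ln\Psi(u)\asymp\ln^2(1/u),\qquad 
\frac{\Psi^*(u)}{\Psi(u)}\asymp\kappa^{-2s}\asymp\Big(\frac u{\ln(1/u)}\Big)^{\gamma/D},\\
\Psi(u')\asymp\Psi(u)\quad\text{if}\quad u'/u=1+O(1/\ln(1/u)).
\end{gathered}\tag{6}
$$

Second, define

$$
t(n)=\frac{2(1-\alpha)}{e\kappa\sqrt\alpha}\,\mu\alpha^{\mu},\qquad\text{so that}\qquad \frac{\sigma\varepsilon_c}{1-\alpha}=\Delta\, t .
$$

For fixed $\rho>0$, take $x=\mu$ and $\alpha^{s-\mu}=2\rho/(e\kappa\sqrt\alpha)$. Since $\alpha^{\mu^2/2}=n^{-1/D}$, Lemma 1 gives

$$
\begin{gathered}
e^\mu\,\mathbf Ee^{-\mu S_\infty/(\rho t)}\asymp\sqrt\mu\,\Psi(\rho t)\asymp\rho^\mu n^{-1/D},\\
\sqrt\mu\,\Psi^*(\rho t)\asymp(\rho/\kappa^2)^\mu n^{-1/D}.
\end{gathered}\tag{7}
$$

## IV. Splitting in PSO-CREV

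### A. Statement of the Result

Let $M\ge2$ and $P_i^r(0)=X_i(0)$. Personal and global bests are replaced only upon strict improvement. We make the following assumptions.

- **A1)** The random inputs $r_{1i}(n),r_{2i}(n),\xi_i(n)$ are independent.
- **A2)** The gain is positive and nonincreasing, and it tends to zero. For some $\beta\in(0,1)$, the sequence $(n+1)^\beta\varepsilon(n)$ is eventually nondecreasing.
- **A3)** $F$ is continuous and tends to infinity at infinity. Its minimum, normalized to be $0$, is attained on a finite set $\mathcal M$. Near each point of $\mathcal M$, $F$ is $C^2$ with positive definite Hessian. Distinct points of $\mathcal M$ differ in every coordinate.
- **A4)** The initial positions and velocities are deterministic, and no initial position lies in $\mathcal M$.

Independent random initial data are covered by conditioning. For distinct $a,b\in\mathcal M$, let $[a,b]$ be the closed axis-parallel box with opposite corners $a$ and $b$. Define the *splitting event*

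$$
\mathcal S_i(a,b)=\{P_i^r(n)\to a,\ P^g(n)\to b\}.
$$

*Theorem 1:* Assume A1)–A4), and let $b\in\mathcal M$. Almost surely on $\{P^g(n)\to b\}$, each particle $i$ behaves in one of two ways. Either $X_i(n)$ and $P_i^r(n)$ both converge to $b$, or $\mathcal S_i(a,b)$ occurs for some $a\in\mathcal M\setminus\{b\}$ and $X_i(n)$ has both $a$ and $b$ as limit points. For each $a\in\mathcal M\setminus\{b\}$, the following hold.

1. *Fast gains.* If $\limsup\varepsilon/\varepsilon_c<1$, then $\Pr(\mathcal S_i(a,b))=0$ for every $i$.
2. *Intermediate gains.* Suppose that $\liminf\varepsilon/\varepsilon_c>1$, that (3) holds, and that $[a,b]\cap\mathcal M=\{a,b\}$. Divide the particles into nonempty groups $\Pi_a$ and $\Pi_b$, started within distance $r$ of $a$ and $b$, respectively, with $P^g(0)$ belonging to $\Pi_b$. Then, with probability tending to one as $r\to0$, $\mathcal S_i(a,b)$ occurs for every $i\in\Pi_a$ and every particle of $\Pi_b$ converges to $b$. This is uniform over such positions and over bounded sets of initial velocities.
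3. *Slow gains.* If $\liminf\varepsilon/\varepsilon_c>1$ and (3) fails, then $\Pr(\mathcal S_i(a,b))=0$ for every $i$.

### B. Proof of Theorem 1

**(1) Conventions and elementary facts.**

We use the maximum norm. Positive constants $c,C$ may depend on $F$, the parameters, the schedule, and a bound on the initial data. Estimates are asserted for large $n$, and an omitted time argument is $n$. When one particle is considered, we drop its index and write $p=P_i^r$ and $g=P^g$.

The algorithm is invariant in law under translations and coordinate reflections. When a pair is fixed, we therefore take $a=0$ and $b_d>0$ for all $d$. Put

$$
L=\ln(1/\varepsilon),\qquad \delta=\varepsilon/(\ln n)^2,\qquad m=\lceil3\ln n/\lambda\rceil,\qquad I_j=[2^j,2^{j+1})\cap\mathbb Z .
$$

The *window* of $n$ is $\{n-m+1,\dots,n\}$. Note that $\alpha^m\le n^{-3}$. By A2),

$$
\varepsilon\ge cn^{-\beta},\qquad L\le\ln n,\qquad \varepsilon(n)\le2\varepsilon(2n),\qquad \varepsilon(n-k)=\varepsilon(n)(1+O(k/n))\ \ (k\le m).
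$$

Also, $t(n')/t(n)\to1$ uniformly for $n\le n'\le2n$.

*Boundedness.* All attractors lie in a fixed bounded sublevel set of $F$. By (1), the quantity $u=|X|+|v|$ satisfies $u(n+1)\le(\alpha+C\varepsilon(n))u(n)+C$. Thus positions are bounded and $|v(n+1)|\le C\varepsilon(n)$.

*Wells.* Let $f=\sqrt F$. Near each $z\in\mathcal M$, $F$ is convex, $f$ is Lipschitz, and $f(x)\asymp|x-z|$. Fix a small $y_0$. For $y\le y_0$, the set $\{f\le y\}$ is a disjoint union of convex sets $K_z(y)$, $z\in\mathcal M$, each of volume $\asymp y^D$. We call $K_z(y_0)$ the *well* of $z$.

Convexity gives $f(z+(1-s)(x-z))\le(1-s/2)f(x)$ in the well. Taking $s=4\theta/y$ yields the following fact.

- **(G)** If $4\theta\le y\le y_0$ and $x\in K_z(y)$, then $K_z(y-\theta)$ contains a cube of side $c\theta$ lying within distance $C\theta$ of $x$.

*Sampling cube.* Let $\mathcal F(n)$ be generated by the inputs before time $n$. Let $\mathcal G(n)$ also include all $r_{1i}(n)$ and $r_{2i}(n)$. Then $X(n+1)=Y(n)+\varepsilon\xi(n)$, where $Y(n)$ is $\mathcal G(n)$-measurable. Given $\mathcal G(n)$, the new position is uniform on the cube $Q(n)$ with center $Y(n)$ and half-side $\sigma\varepsilon$.

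*Counting.* We use two standard bounds.

- **(C1)** For each $n\in I_j$, take an event that depends only on the inputs in the window of $n$ and has probability at least $\pi$. At least $2^{j-1}\pi$ of these events occur, except with probability $Cj/(2^j\pi)$. This is Chebyshev's inequality, since the variance of the count is at most $Cj$ times its mean.
- **(C2)** Suppose that successive trials are selected using only the past, and that each succeeds with conditional probability at least $\pi$. The probability that there are at least $k$ trials but fewer than $k\pi/2$ successes is at most $e^{-k\pi/8}$. This follows by comparison with a binomial variable.

**(2) Comparison with the reduced system.**

Define the vectors

$$
S=(1-\alpha)\sum_{k=0}^{m-1}\alpha^kW(n-k),\qquad N=\sum_{k=1}^{m-1}\alpha^k\xi(n-k),
$$

and define $S^*$ like $S$, with $1-W$ in place of $W$. These vectors are $\mathcal G(n)$-measurable and independent of $\mathcal F(n-m+1)$. Introduce the averaged memory

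$$
\bar p(n+1)=\alpha\bar p(n)+(1-\alpha)p(n),\qquad \bar p(0)=X(0).
$$

Iterating (1) gives

$$
X(n+1)-\bar p(n+1)=\sum_{k=0}^{m-1}\alpha^k\big[(1-\alpha)W(n-k)(g-p)(n-k)+v(n+1-k)\big]+O(\alpha^m). \tag{8}
$$

The same identity holds with $p$ and $g$ exchanged and $W$ replaced by $1-W$. In particular,

$$
|X(n+1)-b|\le C\Big(|S^*|+\varepsilon+\max_{0\le k<m}|g(n-k)-b|\Big). \tag{9}
$$

*Lemma 2:* Let $z,z'$ lie in a fixed bounded set. Suppose that $|p-z|\le\zeta$ and $|g-z'|\le\zeta$ throughout the window of $n$. Then $|\bar p(n+1)-z|\le\zeta+C\alpha^m$ and, in each coordinate,

$$
\big|Y-\bar p(n+1)-(z'-z)S-\varepsilon N\big|\le C\Big[\zeta S+\varepsilon\Big(\zeta+\varepsilon+|z'-z|\,S\ln\frac eS\Big)\Big]. \tag{10}
$$

The same holds with $(p,z,S)$ and $(g,z',S^*)$ exchanged.

*Proof:* The bound on $\bar p$ is immediate. In (8), the terms containing $W$ sum to $(z'-z)S+O(\zeta S)$.

Substitute (1) for the velocities in (8). The terms containing $\xi$ give $\varepsilon\xi(n)+\varepsilon N+O(\varepsilon/n)$, and those containing the previous velocity give $O(\varepsilon^2)$. It remains to bound $\varepsilon\sum_k\alpha^k|T-X|(n-k)$.

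We have $|T-z|\le|z'-z|W+\zeta$ in the window. Iterating the position update from the start of the window then gives

$$
\alpha^k\big(|T(n-k)-z|+|X(n-k)-z|\big)\le C\big[|z'-z|\min(\alpha^k,S)+\alpha^k(\zeta+\varepsilon)+\alpha^m\big].
$$

Since $\sum_k\min(\alpha^k,S)\le CS\ln(e/S)$, summing over $k<m$ proves (10). ∎

Define the events

$$
A_u(n)=\{|bS+\varepsilon N|\le u\sigma\varepsilon\},\quad B_u(n)=\{|-bS^*+\varepsilon N|\le u\sigma\varepsilon\},\quad Z(n)=\{|N|\le\sigma/2\}.
$$

Write $A^\pm=A_{1\pm1/L}$ and $B^\pm=B_{1\pm1/L}$. Note that $\Pr(Z(n))\ge c$. Lemma 2 has two consequences.

- **(H1)** Suppose that $p$ and $g$ stay within $C\delta$ of the same point $z$ throughout the window. On $Z(n)$, the cube $Q(n)$ contains all points within $\sigma\varepsilon/4$ of $z$.
- **(H2)** Suppose that $|p-a|,|g-b|\le C\delta$ throughout the window, and let $y\le C\delta$. If $A^-(n)$ occurs, then $K_a(y)\subset Q(n)$. If $Q(n)$ meets $K_a(y)$, then $A^+(n)$ occurs. The same statements hold for $K_b(y)$ and $B^\pm(n)$.

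Statement (H1) is the case $z=z'$. For (H2), the right side of (10) is always $O(\varepsilon)$, so either hypothesis implies $|S|\le C\varepsilon$. Applying (10) again gives

$$
Y-a=bS+\varepsilon N+O(\delta+\varepsilon^2L),
$$

and the error is $o(\varepsilon/L)$. The argument at $b$ uses the exchanged form of Lemma 2.

**(3) Probability of reaching a corner.**

Let $N_\infty=\sum_{k\ge1}\alpha^k\xi_k$, with independent $\xi_k$ uniform on $[-\sigma,\sigma]$. Define the nonincreasing sequence

$$
q(n)=\prod_{d=1}^D\mathbf E\,\Psi\big(\varepsilon(\sigma+N_\infty)/b_d\big).
$$

*Lemma 3:* We have

$$
\Pr(A^\pm)\asymp q,\qquad \Pr(B^\pm)\asymp wq,\qquad -\ln q\asymp L^2 .
$$

If $\liminf\varepsilon/\varepsilon_c>1$, there is $\eta>0$ such that both $\Pr(A_{1-\eta}(n))$ and $q(n)$ are at least $e^{c\mu}/n$.

*Proof:* Replacing the finite sums by infinite ones changes them by $O(n^{-3})$, which can be absorbed in $u$. The coordinates are independent and $N_\infty$ is symmetric. So, for $u\in[1/2,2]$, coordinate $d$ contributes to $\Pr(A_u)$ the factor

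$$
\mathbf E\big[\Psi(\varepsilon(N_\infty+u\sigma)/b_d)-\Psi(\varepsilon(N_\infty-u\sigma)/b_d)\big].
$$

The variable $N_\infty$ is bounded, and $\Psi$ is convex near zero with $\Psi(0)=0$. Hence the second term is at most $1-c$ times the first. By symmetry and monotonicity, restricting the expectation of the first term to $N_\infty\ge0$ loses at most a factor of two. On that event the argument of $\Psi$ is $\asymp\varepsilon$. The same reasoning applies to $B_u$ and $\Psi^*$, and (6) gives the first three claims.

For the last claim, take $u=1-2\eta$ to allow for truncation. Restrict instead to $N_\infty\ge\sigma\alpha/(1-\alpha)-\eta\sigma$, an event of positive probability. If $\eta$ is small, the argument of $\Psi$ is then at least $\rho\Delta t/b_d$ for some $\rho>1$. By (7), the product over $d$ is at least $c\mu^{-D/2}\rho^{D\mu}/n$. Finally, $A_{1-\eta}\subset A^+$. ∎

**(4) Accuracy of the global best, and the two behaviors.**

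*Lemma 4:* Almost surely on $\{g\to b\}$, for all large $n$ and every particle,

$$
|g(n)-b|\le\delta(n),\qquad f(p(n))\le C(t(n)+\varepsilon(n)).
$$

Moreover, $b$ is a limit point of $X(n)$.

*Proof:* Put $\theta_j=\varepsilon(2^j)/j^3$, and choose at least $c2^j/j$ disjoint windows inside $I_j$. Consider one of them, with first time $n'$ and last time $n$, and let $y=f(g(n'))$. Call it a trial if $g(n')$ lies in the well of $b$ and $y\ge4\theta_j$. Call it a success if, in addition, $f(g(n+1))\le y-\theta_j$.

By (G), $K_z(y)\subset K_z(y-\theta_j)+[-C\theta_j,C\theta_j]^D$. Thickening a convex set in one coordinate adds length at most $2C\theta_j$ on each line in that direction. Doing this one coordinate at a time shows that the shell $\{y-\theta_j<f\le y\}$ occupies a fraction at most $Cj^{-3}$ of any sampling cube in the block. So the conditional probability that some particle samples the shell during the window is $O(j^{-2})$.

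Consider the particle that owns $g(n')$. With conditional probability at least $c$, its event $Z(n)$ occurs and no sample at times $n'+1,\dots,n$ lies in the shell. This event belongs to $\mathcal G(n)$. On it, either success has already been achieved, or this particle has $p=g=g(n')$ throughout the window. In the latter case, (H1) and (G) show that its next sample achieves success with probability at least $cj^{-3D}$.

Thus each trial succeeds with conditional probability at least $cj^{-3D}$. A block allows at most $y_0/\theta_j\le Cj^32^{\beta j}$ successes. By (C2) and the Borel–Cantelli lemma, every late block contains a chosen window that is not a trial. On $\{g\to b\}$ this gives $f(g(2^{j+1}))<4\theta_j$, which proves the first bound.

By (7), $\Pr(|S^*|\le2\kappa^2t)\ge e^{c\mu}/n$. By (C1), this event almost surely occurs in every late block. At such a time, (9) gives $|X(n+1)-b|\le C(t+\varepsilon)$. The remaining claims follow. ∎

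We can now prove the first assertion of Theorem 1. On $\{g\to b\}$ we have $f(p)\to0$. Almost surely no position lies in $\mathcal M$, so $p$ is updated infinitely often.

After a late update into the well of $z$, the point $X=p$ is close to $z$. While $p$ stays in that well, (1) gives

$$
\operatorname{dist}(X(n+1),[z,b])\le\alpha\operatorname{dist}(X(n),[z,b])+o(1).
$$

So the next well entered by $p$, if any, belongs to another minimizer in $[z,b]$. That minimizer is strictly closer to $b$ in the $\ell^1$ norm. Hence $p$ changes wells finitely often and converges to a point of $\mathcal M$.

If the limit is $b$, then (1) gives $X\to b$. If it is $a\ne b$, then $X\to a$ along the update times, while $b$ is also a limit point by Lemma 4.

**(5) Proof for fast gains.**

Work on $\mathcal S_i(a,b)$ and put $h(n)=f(p(n))$. By Lemma 4, $h\le Ct$ eventually. We first show that a fixed number of updates must always halve $h$. We then show that this has probability zero.

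Choose $\rho_0<\rho<1$ with $\sigma\varepsilon/(1-\alpha)\le\rho_0\Delta t$ for large $n$. For independent copies $S_{\infty,d}$ of $S_\infty$, Markov's inequality and (7) give

$$
\Pr\Big(\sum_db_dS_{\infty,d}\le\rho D\Delta t\Big)\le\prod_de^\mu\,\mathbf Ee^{-\mu b_dS_\infty/(\rho\Delta t)}\le C\,\frac{\rho^{D\mu}}n .
$$

This is summable in $n$. Thus, almost surely, $\sum_db_dS_d(n)\ge(\rho-o(1))D\Delta t$.

Let $\ell(x)=\sum_dx_d$, and suppose that $n+1$ is a late update time. Both $X(n+1)=p(n+1)$ and $\bar p(n+1)$ tend to $a=0$ along such times. Lemma 2, with $\zeta=o(1)$, first gives $S=o(1)$. It then shows that the error in (10) is $o(S_d+\varepsilon)$ in coordinate $d$. Since $|N+\xi(n)|\le\sigma/(1-\alpha)$,

$$
\ell\big(p(n+1)-\bar p(n+1)\big)\ge(1-o(1))\sum_db_dS_d-\frac{D\sigma\varepsilon}{1-\alpha}-o(\varepsilon)\ge ct. \tag{11}
$$

At a step without an update, $p-\bar p$ is multiplied by $\alpha$. So $\ell(p-\bar p)$ is eventually always positive. The increments of $\ell(\bar p)$ are $(1-\alpha)\ell(p-\bar p)$, and hence $\ell(\bar p)$ eventually increases to its limit $0$.

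Let $\tau_k$ be the update times and put $x_k=-\ell(\bar p(\tau_k))$. By (11), $0<x_{k+1}\le x_k-ct(\tau_k)$ for large $k$. The definition of $\bar p$ gives $x_k\le Ch(\lceil\tau_k/2\rceil)+O(\tau_k^{-3})$. The last term is $o(t(\tau_k))$, so

$$
x_k\asymp t(\tau_k)\asymp h(\lceil\tau_k/2\rceil),\qquad x_{k+1}\le(1-c)x_k .
$$

Since $t$ is asymptotically constant on $[n,2n]$, there is a constant $J_0$ with $\tau_{k+J_0}\ge2\tau_k$. Then $h(\tau_k)\ge cx_{k+J_0}$, whereas $h(\tau_{k+J})\le Cx_{k+J}$ for every $J$. For a sufficiently large constant $J$, we obtain

$$
h(\tau_{k+J})\le h(\tau_k)/2\qquad\text{for all large }k. \tag{12}
$$

Call an update *shallow* if $h(n+1)>2^{-1/J}h(n)$. Fix a small $\zeta_0>0$. Call a large time $n$ *regular* if $|p|,|g-b|\le\zeta_0$ and the first coordinate of $X(n)$ is at least $-\zeta_0$. Regularity is $\mathcal F(n)$-measurable, and on $\mathcal S_i(a,b)$ all late times are regular.

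At a regular time, condition on $\mathcal F(n)$, $\xi(n)$, $\phi(n)$, and all coordinates of $W(n)$ but the first. That coordinate is then uniform on an interval whose right endpoint is at least $c_2/(c_1+c_2)$. By (1),

$$
X(n+1)=\alpha X+(1-\alpha)p+\varepsilon[v+\xi+\phi(p-X)]+(1-\alpha+\varepsilon\phi)W(g-p).
$$

So $X(n+1)$ is uniform on a segment parallel to the first axis. If $\zeta_0$ is small, the right end of this segment lies beyond $K_a(h)$.

The segment meets $K_a(h)$ in length at most $Ch$. If it meets $K_a(2^{-1/J}h)$, it also crosses the set $\{2^{-1/J}h<f<h\}$ in this well along a length at least $ch$, because $f$ is Lipschitz. Hence, given an update within the well of $a$ at a regular time, the update is shallow with conditional probability at least $c$.

Enumerate these updates and divide them into successive groups of $J$. Given the past, each group has probability at least $c^J$ of being entirely shallow or never being completed. Therefore, almost surely on $\mathcal S_i(a,b)$, there are infinitely many runs of $J$ consecutive shallow updates. This contradicts (12) and proves part 1.

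**(6) Proof for intermediate gains.**

Let $\tau$ be the first time $n\ge2$ at which either some personal best is farther than $\delta(n)$ from its group's minimizer, or $g(n)$ does not belong to $\Pi_b$. On $\{\tau=\infty\}$ the conclusion holds. Put $V_i=f(P_i^r)^D$.

Let $\Omega_j$ be the event that, during $I_j$,

- $A^-(n)$ occurs at least $c2^jq(2^{j+1})$ times for each particle of $\Pi_a$, and
- $Z(n)$ occurs at least $c2^j$ times for each particle of $\Pi_b$.

By Lemma 3 and (C1), $\Pr(\Omega_j^c)\le Cje^{-c\sqrt j}$. Put $U_j=\Omega_j\cap\{\tau>2^{j+1}\}$, an event in $\mathcal F(2^{j+1})$.

Fix $i\in\Pi_a$ and $x>0$. Call $n\in I_j$ a trial if $\tau>n$, $V_i(n)>x$, and $A^-(n)$ occurs. By (H2), a trial brings $V_i$ down to at most $x$ with conditional probability at least $cx\,\varepsilon(2^j)^{-D}$. By (C2),

$$
\Pr\big(U_j,\ V_i(2^{j+1})>x\big)\le\exp\big(-cx\,2^jq(2^{j+1})\,\varepsilon(2^j)^{-D}\big).
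$$

For $i\in\Pi_b$, use (H1) and $Z(n)$ in the same way. Integrating over $x$ gives

$$
\mathbf E\big[V_i(2^{j+1});U_j\big]\le C\,2^{-j}\varepsilon(2^j)^D\times\begin{cases}1/q(2^{j+1}),&i\in\Pi_a,\\1,&i\in\Pi_b.\end{cases}\tag{13}
$$

Suppose that $\Omega_j$ occurs and $\tau=n+1$ for some $n\in I_{j+2}$. Then $U_j$ occurs, and there are three possible causes.

*a) A personal best stays in its well but is not accurate enough.* Then $V_i(2^{j+1})\ge c(\varepsilon(2^j)/j^2)^D$. By (13) and Markov's inequality, the probability of this over the whole block is at most $Cj^{2D}e^{-c\sqrt j}$.

*b) A personal best changes wells.* By Lemma 2, the new samples of $\Pi_b$ lie within $C\varepsilon$ of $b$, and those of $\Pi_a$ lie within $C\varepsilon$ of $[a,b]$. The box contains no third minimizer, so some $i\in\Pi_a$ must sample $K_b(f(P_i^r(n)))$. By (H2), the conditional probability of this given $\mathcal G(n)$ is at most

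$$
C\,V_i(2^{j+1})\,\varepsilon(n)^{-D}\,\mathbf 1_{B^+(n)} .
$$

The event $B^+(n)$ is independent of $\mathcal F(2^{j+1})$. Lemma 3, (13), and $q(n)\le q(2^{j+1})$ bound the probability of this cause by $Cw(n)/n$.

*c) A particle of $\Pi_a$ takes over the global best in the well of $a$.* It must sample $K_a(f(g(n)))$, which requires $A^+(n)$. We have $f(g(n))^D\le V_k(2^{j+1})$ for any $k\in\Pi_b$. The same calculation, with the second line of (13), gives probability at most $Cq(n)/n$. This is at most $Cw(n)/n$, because $q\le e^{-cL^2}$.

Adding these bounds, for large $j_0$ and $n_0=2^{j_0+2}$,

$$
\Pr(n_0<\tau<\infty)\le C\sum_{j\ge j_0}j^{2D}e^{-c\sqrt j}+C\sum_{n\ge n_0}\frac{w(n)}n ,
$$

uniformly for small $r$. By (3), the right side tends to zero as $j_0\to\infty$.

Now fix $n_0$ and take $r\le\delta(n_0)$. Then $\tau\le n_0$ requires some personal best to change by time $n_0$. The set of improving points has volume $O(r^D)$, so

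$$
\Pr(\tau\le n_0)\le Cn_0\,r^D\varepsilon(n_0)^{-D}.
$$

Letting $r\to0$ and then $j_0\to\infty$ proves part 2.

**(7) Proof for slow gains.**

Again write $h=f(p)$. We first show that $|p(n)|\le\delta(n)$ eventually, almost surely on $\mathcal S_i(a,b)$. Since now $t\le C\varepsilon$, Lemma 4 gives a constant $C_1$ such that $|p|,|g-b|\le C_1\varepsilon$ at all late times.

Use $\theta_j$ and the disjoint windows from Lemma 4, and take $\eta$ from Lemma 3. Call a window $\{n',\dots,n\}$ a trial if the preceding bounds hold throughout it, $A_{1-\eta}(n)$ occurs, and $y=h(n')\ge4\theta_j$. This is determined by $\mathcal G(n)$.

In a trial $|S|\le C\varepsilon$, so the error in (10) is $O(\varepsilon^2L)$. Thus $Q(n)$ contains all points within $\eta\sigma\varepsilon/2$ of $\bar p(n+1)$. The set $K_a(y)$ is convex and contains every value of $p$ in the window, so $\bar p(n+1)$ lies within $C\alpha^m$ of it. By (G), we have $h(n+1)\le y-\theta_j$ with conditional probability at least $cj^{-3D}$.

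A block allows at most $Cj^3$ such successes. The events $A_{1-\eta}$ of disjoint windows are independent, so by Lemma 3 at least $e^{c\sqrt j}$ of them almost surely occur in each late block. By (C2), these windows cannot all be trials. Hence $h(2^{j+1})<4\theta_j$ for large $j$, which proves the claim.

Suppose now that $\Pr(\mathcal S_i(a,b))>0$. For some large $j_0$, there is an event $\mathcal E\subset\mathcal S_i(a,b)$ of positive probability on which $|p|,|g-b|\le\delta$ for all $n\ge2^{j_0-1}$. Put $V=h^D$ and

$$
w_j=\min\{1,w(2^j)\},\qquad R_j=2^jq(2^j)\,\varepsilon(2^j)^{-D},\qquad H_j=R_{j_0}+\dots+R_j .
$$

Lemma 3 gives $H_j\to\infty$.

*Avoiding $b$ requires $V$ to be small.* When the bounds hold in the window and $B^-(n)$ occurs, (H2) shows that $p$ jumps to the well of $b$ with conditional probability at least $cV\varepsilon^{-D}$. By Lévy's conditional Borel–Cantelli lemma, adapted events almost surely occur infinitely often wherever their conditional probabilities have infinite sum. Hence

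$$
\sum_n\mathbf 1_{B^-(n)}V(n)\,\varepsilon(n)^{-D}<\infty\qquad\text{almost surely on }\mathcal E.
$$

For $n\in I_{j-1}$, Lemma 3 gives $\Pr(B^-(n))\ge cw_jq(2^j)$. Let $\mathcal J=\{j>j_0:w_j\ge j^{-2}\}$. The exceptional probabilities in (C1) are summable over $\mathcal J$, and therefore

$$
\sum_{j\in\mathcal J}w_jR_jV(2^j)<\infty\qquad\text{almost surely on }\mathcal E. \tag{14}
$$

Shrink $\mathcal E$, keeping its probability positive, so that this sum is bounded on it by a constant.

*$V$ cannot be that small.* On $\mathcal E$, a first drop of $V$ below $x$ after time $2^{j_0}$ requires a sample in $K_a(x^{1/D})$, at a time when $x^{1/D}\le C\delta$. By (H2) and Lemma 3,

$$
\begin{aligned}
\Pr\big(\mathcal E,\,V(2^j)<x\big)&\le\Pr\big(V(2^{j_0})<x\big)+Cx\sum_{2^{j_0}\le n<2^j}q(n)\,\varepsilon(n)^{-D}\\
&\le\Pr\big(V(2^{j_0})<x\big)+CxH_j .
\end{aligned}
$$

Take $x=u/H_j$, with $u>0$ small and fixed. Since $V(2^{j_0})>0$ almost surely, the right side is below $\Pr(\mathcal E)/2$ for large $j$. Taking the expectation of the sum (14) on $\mathcal E$ now gives $\sum_{j\in\mathcal J}w_jR_j/H_j<\infty$. The indices outside $\mathcal J$ contribute at most $\sum j^{-2}$.

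We have $R_j\le CR_{j-1}$, so $\ln(H_j/H_{j-1})\le CR_j/H_j$. Consequently,

$$
\sum_jw_j(\ln H_j-\ln H_{j-1})<\infty. \tag{15}
$$

If $\gamma\le0$, then $w_j=1$, and (15) contradicts $H_j\to\infty$.

If $\gamma>0$, then $w_j$ decreases to zero, and summation by parts in (15) gives $\sum(w_j-w_{j+1})\ln H_j<\infty$. By Lemma 3,

$$
\ln H_j\ge j\ln2-CL(2^j)^2\ge j\ln2-Cw_j^{-1/2}.
$$

Moreover, $\sum(w_j-w_{j+1})w_j^{-1/2}\le\int_0^1x^{-1/2}dx<\infty$. Hence $\sum j(w_j-w_{j+1})<\infty$, that is, $\sum w_j<\infty$. By Cauchy condensation, (3) holds, contrary to the hypothesis. This proves part 3 and completes the proof of Theorem 1. ∎

### C. Properties and Discussions

*Property 1—Power schedules need no hypothesis on the personal bests.* Let $\varepsilon(n)=\varepsilon_0(n+1)^{-\beta}$ with $0<\beta<1$, as recommended in [2], and keep the bound $\sigma$ constant. Then $\varepsilon/\varepsilon_c\to0$ for every pair of minimizers. Under A1)–A4), almost surely on the event that $P^g$ converges to a global minimizer, every particle converges to that minimizer.

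*Property 2—Slower schedules can need it.* The setting of part 2 satisfies all five assumptions of Theorem 1 in [2], including $\sum\varepsilon(n)=\infty$. Nevertheless, as many as $M-1$ particles can swing forever while the global best converges. The convergence to a region discussed in Remark 1 of [2] therefore cannot in general be strengthened to convergence to a point.

*Property 3—The effect of the gain is not monotone.* Table I applies Theorem 1 to a function with exactly two global minimizers, such as $F(x)=|x-a|_2^2\,|x-b|_2^2$ with $a_d\ne b_d$ for all $d$. Where splitting is possible, it has positive probability under independent initial positions whose density is positive near $a$ and $b$.

**TABLE I. Permanent splitting for gains ordered from fast to slow**

| Gain for large $n$ | Is splitting possible? |
|---|---|
| $n^{-\beta}$, $0<\beta<1$ | No |
| $\exp(-(\ln n)^\nu)$, $1/2<\nu<1$ | No |
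| $\rho\,\varepsilon_c(n)$, $0<\rho<1$ | No |
| $\rho\,\varepsilon_c(n)$, $\rho>1$ | Exactly when $c_1>c_2$ |
| $\exp(-(\ln n)^\nu)$, $0<\nu<1/2$ | Exactly when $c_1>c_2$ |
| $(\ln n)^{-\nu}$, $\nu>0$ | Exactly when $\nu\gamma>1$, or $\nu\gamma=1$ and $\gamma>1$ |
| $1/\ln\ln n$ | No |

*Property 4—Curvature does not enter.* Neither threshold depends on the Hessians at the minimizers or on the swarm size. The landscape enters (2) only through the volume $\Delta^D$ of the box, and it does not enter (3) at all.

## V. Conclusion

Under A1)–A4), whether a PSO-CREV particle can keep a second minimizer forever is governed by the critical gain (2) and the series (3). Below the critical gain, the particle cannot refine its own minimizer indefinitely. Above it, if the series diverges, the particle eventually sets a record near the global best. Between these regimes, when $c_1>c_2$, a fully connected swarm can retain two minimizers permanently without any niching mechanism.

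The results are asymptotic and give no estimates for runs of practical length. Apart from part 2, Theorem 1 does not assert that the global best converges to a global minimizer. The boundary case $\liminf\varepsilon/\varepsilon_c\le1\le\limsup\varepsilon/\varepsilon_c$ is not settled here. Neither are minimizers that share coordinates, part 2 for boxes containing a third minimizer, or local neighborhood topologies.
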